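# A Cube-Root Law for Decentralized Stochastic Optimization Over Time-Varying Graphs, Tight for Least Squares and All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth strongly convex stochastic optimization over a network in which every $\tau$ rounds of averaging contract the disagreement by a factor $1-\lambda$. The accelerated rate of $\widetilde O(\frac{\tau}{\lambda}\sqrt{\kappa_g})$ communication rounds, where $\kappa_g$ is the global condition number, is regarded as optimal. The supporting lower bounds, however, cover only methods that exchange linear combinations of gradients. We determine the complexity over *all* protocols whose messages are as long as a gradient or a data point. It is $\widetilde\Theta(\tau/\lambda+\tau\lambda^{-2/3}\kappa_g^{1/3})$, and it is attained with the optimal leading term in the sample complexity. The core of the paper is an information-theoretic lower bound for ridge regression. Up to logarithms, a $d$-dimensional problem with condition number $\kappa$ requires either $\sqrt\kappa$ traversals of the network or $d^2$ bits.

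## I. Introduction

In decentralized learning, agents that hold different data fit a common model by exchanging messages with their neighbors. The links may change with time, and communication is usually the scarce resource. The basic question is how many communication rounds are needed.

Formally, $n$ agents solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}\,\mathbf f(x,\xi_i).\tag{1}$$

The loss $\mathbf f$ is known to everyone, and only agent $i$ can sample from $\mathcal D_i$. We assume that, almost surely, $\mathbf f(\cdot,\xi_i)$ is $L_i$-smooth and $\mu_i$-strongly convex, and $\|\nabla\mathbf f(0,\xi_i)\|\le M$. At the solution $x^*$, the variance of $\nabla\mathbf f(x^*,\xi_i)$ is at most $\sigma_i^2$. The averages of $L_i,\mu_i,\sigma_i^2$ are denoted by $L_g,\mu_g,\sigma_g^2$. We set $\kappa_g=L_g/\mu_g$ and $L_l=\max_iL_i$. The main example is ridge regression, where $\xi=(a,y)$ and

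$$\mathbf f(x,\xi)=\tfrac12(\langle a,x\rangle-y)^2+\tfrac\mu2\|x\|^2 .$$

Rogozin et al. [1] solve such problems in $\widetilde O(\frac\tau\lambda\sqrt{\kappa_g})$ rounds. They too define $L_i$ through the smoothness of a single sample, using a root mean square where we use an almost sure bound. They assume bounded variance at all points. In regression and classification a sample is no longer than a gradient, so a protocol can do much more than average gradients. We ask what the best protocol achieves.

### A. Related work

Lower bounds proportional to $\sqrt\kappa$ are known for static networks [2], [3] and time-varying networks [4], [5]. Recent stochastic methods [6], [7] are measured against bounds of this kind. These bounds assume that iterates lie in the span of oracle answers. The bandwidth-aware theory of [8] also concerns oracle-based methods. Arjevani and Shamir [2] removed the structural assumption for one round only.

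For arbitrary protocols, [9] and [10] bound the total number of bits needed for regression. Lower bounds for matrix-vector queries appear in [11] and [12]. Neither type of result relates the rounds of a general protocol to the condition number.

On the algorithmic side, distributed variance reduction with extra samples goes back to [13]. Jin et al. [14] showed that one set of samples can serve all subproblems of an accelerated proximal point method. Liu et al. [15] obtained a cube-root gradient complexity for centralized linear regression.

### B. Our contributions

Our main contribution is a lower bound for least squares that restricts only the length of the messages (Theorem III.2). To our knowledge, it is the first bound of order $\sqrt\kappa$ for quadratic objectives that holds for arbitrary protocols. It remains valid until the agents have sent, up to logarithms, their entire data.

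The proof adapts density restoration from lifting theorems [18], [19] to the unitary group. It also uses the principle that products of weakly random group elements are nearly uniform [20], [21]. The new steps are a spectral gap for dense distributions (Lemma V.2) and a martingale of resolvents (Lemma V.4).

Second, we give a matching algorithm. It combines the sample reuse of [14] with network coding [16] and a rounding idea from [17]. Together, the two bounds determine the communication complexity of (1) up to logarithms, over time-varying networks and on every static graph with at least polylogarithmically many nodes.

## II. Preliminaries

### A. Communication model

The graphs $\mathcal G^k=(V,E^k)$ are fixed in advance. In round $k$ each node sends one message of at most $wd$ bits, which all its current neighbors receive. Thus $w\ge 1$ is the word length. We assume that a sample can be described by $wd$ bits.

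Nodes have identifiers, know the parameters of the problem, and share a random string. Messages and local computations are arbitrary. A protocol *solves* (1) if, with probability at least $9/10$, every node outputs a point $x$ with $f(x)-f(x^*)\le\varepsilon$.

We assume $\varepsilon\le M^2/\mu_g$ and set

$$\Lambda=\ln\frac{3nd\tau\kappa_gM^2}{\mu_g\varepsilon}.$$

Tildes hide powers of $\Lambda$ and $w$. The letters $c,C,C_0$ denote positive absolute constants.

### B. Consensus procedure

For time-varying networks we use the condition of [1].

**Assumption II.1.** There are nonnegative doubly stochastic matrices $\mathbf W^k$, with off-diagonal entries supported on $E^k$, such that for every window of $\tau$ rounds

$$\big\|\mathbf W^{k}\cdots\mathbf W^{k-\tau+1}-\tfrac1n\mathbf 1\mathbf 1^\top\big\|\le1-\lambda .$$

Node $i$ learns row $i$ of $\mathbf W^k$ in round $k$.

In this case we put $h=\lceil1/\lambda\rceil$. For a known static connected graph we put $\tau=1$ and let $h$ be the diameter.

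**Lemma II.2.** *Fix a constant $a\ge1$. Let $w/\Lambda^2$ be large enough in terms of $a$, and in the time-varying case let $d\ge h$. In a* slot *of $O(\tau h\Lambda^2)$ rounds the network can do either of the following.*

1. *Give node 1 the average of local vectors of norm at most $e^{a\Lambda^2}$, with error at most $e^{-a\Lambda}$.*
2. *Deliver $h$ strings of $wd$ bits from known owners to node 1, or one such string from node 1 to all nodes, with failure probability at most $e^{-a\Lambda}$.*

The proof is in Appendix A. The lemma says that moving $h$ samples costs no more than averaging one gradient.

## III. Algorithm and main result

The algorithm sends a small set of samples to node 1 once. That node then uses them in every step of an accelerated proximal point method. Put

$$\theta=\mu_g\max\{1,(\kappa_g/h)^{2/3}\},\qquad s=\Big\lceil\frac{100L_g}{\theta}\Big\rceil,\qquad \omega=\sqrt{\frac{\mu_g}{2\theta}},\qquad N=\Big\lceil\frac{2L_l}{n\mu_g}+\frac{3000\,\sigma_g^2}{n\mu_g\varepsilon}\Big\rceil .$$

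The parameters $J=O(\Lambda)$, $N_{\rm out}=O(\Lambda/\omega)$ and $\zeta$ are fixed in Appendix C.

**Algorithm 1.** Decentralized accelerated method with forwarded samples.

1. Node $i$ draws $\xi_{i1},\dots,\xi_{iN}$. Let $F=\frac1{nN}\sum_{i,j}\mathbf f(\cdot,\xi_{ij})$.
2. Draw $J$ groups of $s$ independent pairs $(i,j)$, where $i$ has probability $L_i/(nL_g)$ and $j$ is uniform. Deliver these samples to node 1.
3. Set $x^0=y^0=0$. For $k=0,\dots,N_{\rm out}-1$, node 1 does the following.
   - Set $u=0$. For each of the $J$ groups, send $u$ to all nodes and obtain $\nabla F(u)$ by averaging. Then replace $u$ by the result of one SVRG epoch [22] on $F+\frac\theta2\|\cdot-y^k\|^2$, with anchor $u$ and the samples of that group.
   - Round $u$ to a grid of mesh $\zeta$ with a fresh uniformly random shift. Call the result $x^{k+1}$.
   - Set $y^{k+1}=x^{k+1}+\frac{1-\omega}{1+\omega}(x^{k+1}-x^k)$.
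4. Send $x^{N_{\rm out}}$ to all nodes.

**Theorem III.1 (Main result).**

*(a) Let $w\ge C\Lambda^2$, and in the time-varying case let $d\ge h$. Algorithm 1 solves (1) with $N$ samples per node and*

$$N_{\rm comm}=O\big(\Lambda^4\,\tau\,(h+h^{2/3}\kappa_g^{1/3})\big)$$

*communication rounds.*

*(b) Let $\kappa\ge2$ and $n\ge C\ln^2\kappa$. The following holds on every static connected graph with $n$ nodes. For all $\tau$ and $\lambda\ge1/n$, it also holds on some graph sequence satisfying Assumption II.1. There are a dimension $d\ge h$ and a family of ridge regression problems with $\kappa_g\le\kappa$ and $\Lambda=O(\ln(n\tau\kappa))$ on which every protocol needs*

$$N_{\rm comm}\ge\frac{\tau\,(h+h^{2/3}\kappa^{1/3})}{C\,w\ln^{10}\kappa}.$$

For $\kappa_g\ge1/\lambda$, part (a) improves the bound of [1] by a factor $\kappa_g^{1/6}\lambda^{-1/3}$, up to logarithms. The leading term of $N$ is the optimal statistical one. Part (b) follows from a more precise statement.

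**Theorem III.2 (Least squares).** *Let $d\ge2$, $C_0\ln^2d\le Q\le d/C_0$ and $n\ge C_0\ln^2d$, and consider networks as in Theorem III.1(b). There is a family of ridge regression problems in $\mathbb R^d$, with $O(\ln(nd))$-bit entries, such that $\mu=Q^{-2}$, $f$ is $5$-smooth and $\kappa_g\le3dQ^2$. Every protocol that solves these problems with $\varepsilon=Q^{-4}/8$ needs*

$$N_{\rm comm}\ge\frac\tau C\,\min\Big\{\frac{hQ}{\ln^4d},\ \frac{d}{w\ln^{10}d}\Big\}.$$

*This is true even if each node knows its own distribution and the whole graph sequence.*

The theorem also covers the setting without short samples. Regard the expectations $f_i$ as deterministic objectives. Their global condition number is $O(Q^2\ln^2d)$. For $d\ge hQ$, the square-root rate of [1] is therefore optimal up to logarithms among all protocols, with no span assumption.

Both lower bounds also hold for regularized logistic regression (Appendix F).

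## IV. Analysis of the algorithm

We first replace $f$ by the empirical objective $F$, and then show that Algorithm 1 minimizes $F$. Let $\hat x$ be the minimizer of $F$.

**Lemma IV.1.** *If $nN\ge2L_l/\mu_g$, then $\mathbb Ef(\hat x)-f(x^*)\le34\sigma_g^2/(\mu_gnN)$.*

**Lemma IV.2.** *With probability at least $0.95$, all nodes receive $x^{N_{\rm out}}$ and $L_g\|x^{N_{\rm out}}-\hat x\|^2\le\varepsilon/2$.*

The proofs are in Appendices B and C.

*Proof of Theorem III.1(a).* By Lemma IV.1 and Markov's inequality, $f(\hat x)-f(x^*)\le\varepsilon/4$ with probability at least $0.95$. Smoothness gives

$$f(x)-f(x^*)\le2\big(f(\hat x)-f(x^*)\big)+L_g\|x-\hat x\|^2,$$

so Lemma IV.2 yields accuracy $\varepsilon$. The algorithm uses $\lceil Js/h\rceil+2JN_{\rm out}+1$ slots. Both $s/h$ and $1/\omega$ are $O(1+(\kappa_g/h)^{1/3})$, which gives the bound. ∎

## V. Analysis of the lower bound

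We prove the bound for a game between two teams and transfer it to networks in Appendix F. The argument has three parts. First, a product of matrices with "dense" distributions imitates a Haar matrix very accurately. Second, any protocol can be kept dense by publishing a few matrix-vector products. Third, in a dense state one turn increases the squared norm of the known part of the solution by only a constant.

### A. A game between two teams

For an integer $m$ put

$$t=\lceil10\log_2m\rceil,\qquad\ell=\lceil6t\log_2m\rceil,\qquad\gamma=(56\,t\log_2m)^{-2}.$$

There are $2\ell$ players, and player $i$ holds a matrix $U_i$. These matrices are independent and Haar distributed on the unitary group $\mathbb U(m)$. Team A consists of the first $\ell$ players, and team B of the others. Let $e$ be the first basis vector, let $q=1-1/p$, and define

$$A=U_\ell\cdots U_1,\qquad B=U_{2\ell}\cdots U_{\ell+1},\qquad X=\begin{pmatrix}0&B\\A&0\end{pmatrix},\qquad z=(I-qX)^{-1}e .$$

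The teams take $r$ alternating turns. During a turn, the players of one team write messages on a public board, in a prescribed order and with prescribed lengths. A player may write many times in one turn. Each message is a function of the writer's matrix and of the board. In total $\mathcal B$ bits are written, and the final board determines a vector $\hat z\in\mathbb C^{2m}$.

**Theorem V.1.** *There is $c>0$ such that, if $1\le r\le cp$, $p\le cm$ and $\mathcal B\le cm^2/\ln^4m$, then*

$$\mathbb P(\|\hat z-z\|\le1/p)\le1/5 .$$

The hypotheses force $m\ge c^{-2}$, so we take $m$ large throughout.

Haar measure on $\mathbb U(j)$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $6/j$ [24]. We use two standard consequences for real functions $\varphi$:

$$\operatorname{Var}\varphi\le\frac6j\,\mathbb E\|\nabla\varphi\|^2,\qquad\mathbb E\,e^{\alpha(\varphi-\mathbb E\varphi)}\le e^{3\alpha^2\operatorname{Lip}(\varphi)^2/j}.\tag{2}$$

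### B. Dense distributions

Let $V$ be a random element of $\mathbb U(m')$, where $m'\le m$. For a subspace $H$, let $\operatorname{Def}_H(V)$ be the relative entropy of the law of the restriction $V|_H$ with respect to its law under Haar measure. We write $\operatorname{Def}(V)$ when $H=\mathbb C^{m'}$. Call $V$ *dense* if

$$\operatorname{Def}_H(V)\le\gamma m\dim H\qquad\text{for all }H .$$

**Lemma V.2.** *Let $m'\ge m/2$, and let $V_1,\dots,V_\ell$ be independent and dense. Every monomial of degree at most $2t$ in the entries of $Z=V_\ell\cdots V_1$ and their conjugates has expectation within $m^{-6t}$ of its Haar expectation.*

The proof is in Appendix D. This lemma is the reason for using teams. A single dense matrix can have a bias of order $\sqrt\gamma$, which is too large to control over $p$ turns.

### C. Restoring density

We add an auditor who publishes extra information, which the players ignore. The *history* consists of the board and these publications.

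For team A the auditor keeps public subspaces $E_0,\dots,E_\ell$, initially zero, such that $U_iE_{i-1}=E_i$ and each restriction $U_i|_{E_{i-1}}$ is public. Their common dimension is the *rank* of the team. In public orthonormal bases, the remaining map $U_i:E_{i-1}^\perp\to E_i^\perp$ is a unitary matrix $V_i$.

To *query* a subspace $H\subseteq E_{i-1}^\perp$, the auditor publishes $U_i|_H$, then $U_{i+1}$ on the image, and so on up to $U_\ell$. In the other direction, the auditor publishes $U_{i-1}^{-1}|_H$, and so on down to $U_1^{-1}$. Each $E_j$ grows by $\dim H$ dimensions. Team B is treated in the same way.

A turn now ends with a loop. While some $V_i$ of the moving team is not dense given the history, the auditor queries a violating subspace. The loop terminates because the rank increases. Relative entropy is lower semicontinuous, so the subspace can be chosen measurably from a countable dense family.

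We also append two turns. In them the auditor queries the new components of the two halves of $\hat z$, at the first player of the respective team, and again runs the loop.

Let $K_j$ equal $X$ on the public input subspaces of the two teams after turn $j$, and zero on their orthogonal complement. It is a partial isometry, and

$$K_0=0,\qquad K_{r+2}\,\hat z=X\hat z.\tag{3}$$

**Lemma V.3.** *After every turn, the $V_i$ are independent and dense given the history. Moreover, $\mathbb E\operatorname{rank}K_{r+2}\le\mathcal B/(\gamma m)+2$.*

*Proof.* Each published item is a function of one matrix and of the earlier history. Hence the conditional law stays a product, and only the factor of that matrix changes. Together with the loop, this proves the first claim.

Now consider $\sum_i\operatorname{Def}(V_i)$, computed given the history. It is nonnegative and starts at zero. A message increases its expectation by a mutual information, which is at most the length of the message.

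Under Haar measure, the unpublished part of $V_i$ remains Haar distributed after a publication. By the chain rule, publishing $V_i|_H$ therefore decreases the expectation by $\operatorname{Def}_H(V_i)$. Likewise, publishing a restriction of $V_i^{-1}$ cannot increase it.

So every query in the loop decreases the expectation by at least $\gamma m\dim H$. The two appended queries add at most two dimensions. ∎

### D. Progress in one turn

For a $2m\times2m$ matrix $R$ define

$$\Gamma(R)=\operatorname{Re}\langle e,Re\rangle+\tfrac1{2m}\operatorname{Re}\operatorname{tr}R .$$

Suppose that $\|K\|\le1$ and $R=(I-qK)^{-1}$. Then $\|R\|\le p$ and $qKR=qRK=R-I$, so

$$R^*(I-q^2K^*K)R=R+R^*-I=R(I-q^2KK^*)R^*.\tag{4}$$

In particular, both terms of $\Gamma(R)$ are at least $1/2$.

**Lemma V.4.** *Condition on the history after turn $j\ge0$. Put $K=K_j$ and suppose that $\operatorname{rank}K\le10^{-4}m$. Obtain $\hat K$ from $K$ by replacing the block of one team with its full matrix, $A$ or $B$. Then $R=(I-qK)^{-1}$ and $\hat R=(I-q\hat K)^{-1}$ satisfy*

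$$\|\mathbb E\hat R-R\|\le m^{-5},\qquad\mathbb E\|(\hat R-R)e\|^2\le10^5\,\Gamma(R)^2 .$$

The proof is in Appendix E.

### E. Putting the proof together

*Proof of Theorem V.1.* Let $\mathcal F_j$ be the history after turn $j$, and let $R_j=(I-qK_j)^{-1}$. Let $\hat R_j$ be the matrix $\hat R$ for the team that moves in turn $j$. The other team's block does not change during this turn. Hence $\hat R_j$ is the same whether it is built from $K_{j-1}$ or from $K_j$.

Let $j_*$ be the first $j$ with $\operatorname{rank}K_j>10^{-4}m$ or $\Gamma(R_j)>41$. Define the martingale

$$\mathsf M_j=I+\sum_{i=1}^{\min\{j,j_*\}}\big(\mathbb E[\hat R_i\mid\mathcal F_i]-\mathbb E[\hat R_i\mid\mathcal F_{i-1}]\big).$$

Apply the first bound of Lemma V.4 before and after each turn, and telescope. For $1\le j\le j_*$, this shows that $\mathsf M_j$ is within $2jm^{-5}$ of $\mathbb E[\hat R_j\mid\mathcal F_j]$. If also $\operatorname{rank}K_j\le10^{-4}m$, it is within $2jm^{-5}$ of $R_j$. It follows that $\Gamma(\mathsf M_{r+2})\ge0$, while $\mathbb E\,\Gamma(\mathsf M_{r+2})=2$.

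Martingale increments are orthogonal, so the second bound of the lemma gives

$$\mathbb E\|\mathsf M_{r+2}e\|^2\le1+10^5\cdot41^2(r+2)\le Cr .$$

By Lemma V.3 and Markov's inequality, each of the following events has probability at most $1/20$ when $c$ is small:

$$\operatorname{rank}K_{r+2}>10^{-4}m,\qquad\Gamma(\mathsf M_{r+2})>40,\qquad\|\mathsf M_{r+2}e\|^2>20Cr .$$

Outside these events the process never stops, and $\|R_{r+2}e\|\le\sqrt{20Cr}+1$.

Suppose in addition that $\|\hat z-z\|\le1/p$. By (3),

$$(I-qK_{r+2})\hat z=e+(I-qX)(\hat z-z).$$

Thus $\|\hat z-R_{r+2}e\|\le2$, and for small $c$ we get $\|z\|\le\sqrt{20Cr}+4<\sqrt p/2$.

It remains to show that $\mathbb P(\|z\|^2<p/4)\le1/20$. The matrix $V=BA$ is Haar distributed, and

$$\langle e,z\rangle=1+\sum_{j\ge1}q^{2j}(V^j)_{11}.$$

The terms are orthogonal, because the law of $V$ is invariant under multiplication by a phase. Conjugation invariance and the identity $\mathbb E|\operatorname{tr}V^j|^2=\min\{j,m\}$ of [25] give

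$$\mathbb E|(V^j)_{11}|^2=\frac{m+\mathbb E|\operatorname{tr}V^j|^2}{m(m+1)}\le\frac2m .$$

Hence $|\langle e,z\rangle-1|\le1/4$ except with probability $32p/m\le1/20$. In that case (4), applied with $K=X$, gives $(1-q^2)\|z\|^2\ge1/2$. Therefore $\|z\|^2\ge p/4$. ∎

## VI. Conclusion

When a sample fits in a message, the communication complexity of decentralized stochastic optimization is $\widetilde\Theta(\tau h+\tau h^{2/3}\kappa_g^{1/3})$, and ridge regression is already a worst case. When the objectives have no short samples, the classical square-root rate is optimal among all protocols in high dimension.

Some questions remain open. We have not optimized the logarithms, and the hard instance needs $O(\ln^2d)$ nodes with data rather than two. Algorithm 1 discloses some samples, so it does not suit settings where data must stay private. It also evaluates gradients of stored samples repeatedly, and we do not claim that its oracle complexity is optimal.

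## APPENDIX

### A. Proof of Lemma II.2

On a static graph, summation, pipelined collection and broadcast along a breadth-first tree each take $O(h)$ rounds. It remains to treat the time-varying case.

For the first task, run $\mathbf x\leftarrow\mathbf W^k\mathbf x$ for $O(h\Lambda^2)$ windows, and round the transmitted numbers to precision $e^{-O(\Lambda)}$. The matrices are nonexpansive in the maximum norm, so the rounding errors at most add up.

For the second task we follow [16]. Cut the strings into pieces of at most $wd/2$ bits, and handle one piece of each string at a time. Write the pieces as vectors over a finite field $\mathbb F$, and attach to piece $j$ the $j$-th basis vector of $\mathbb F^h$ as a header. In every round, each node sends a uniformly random linear combination of the vectors it holds.

Put $v=2h+4\lceil a\Lambda\rceil+4$. Run $T=\lceil h\ln2n\rceil+v$ disjoint windows, and let $|\mathbb F|$ be the least power of two above $(n\tau T)^2$. A header has $O(h\Lambda)\le wd/2$ bits.

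Fix a nonzero $\nu\in\mathbb F^h$. Say that a node *knows* $\nu$ if it holds a header that is not orthogonal to $\nu$. Some node knows $\nu$ initially. A message from such a node passes this knowledge on, except for a *fault* of conditional probability $1/|\mathbb F|$. The probability of at least $v$ faults is at most

$$(n\tau T/|\mathbb F|)^v\le|\mathbb F|^{-v/2}\le\tfrac14|\mathbb F|^{-h}e^{-a\Lambda}.$$

Otherwise at least $h\ln2n$ windows have no fault. The product of their mixing matrices is within $1/(2n)$ of $\frac1n\mathbf 1\mathbf 1^\top$, so all its entries are positive. These windows therefore contain a time-respecting path between any two nodes, and every node learns $\nu$.

A node that knows every $\nu$ has headers spanning $\mathbb F^h$ and can decode. A union bound over $\nu$ and over the at most four pieces completes the proof. ∎

### B. Proof of Lemma IV.1

We use a stability argument [26]. Put $P=nN$ and $\mu=\mu_g$. For $a=(i,j)$ let $\phi_a=\mathbf f(\cdot,\xi_{ij})$ and

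$$\beta_a(x)=\phi_a(x)-\phi_a(x^*)-\langle\nabla\phi_a(x^*),x-x^*\rangle .$$

The function $\beta_a$ is nonnegative and $L_l$-smooth. Hence $\|\nabla\beta_a\|^2\le2L_l\beta_a$ and $\beta_a(x')\le2\beta_a(x)+L_l\|x'-x\|^2$.

From $F(\hat x)\le F(x^*)$ and $\|\hat x-x^*\|\le\|\nabla F(x^*)\|/\mu$ we get

$$\frac1P\sum_a\mathbb E\beta_a(\hat x)\le\frac{\mathbb E\|\nabla F(x^*)\|^2}{\mu}\le\frac{\sigma_g^2}{\mu P}.$$

Let $\hat x^a$ be the empirical minimizer after sample $a$ is redrawn. Let $u$ be the minimizer after $\phi_a$ is replaced by $\langle\nabla f_i(x^*),\cdot\rangle$. The latter objective is $\mu/2$-strongly convex, so

$$\|\hat x-u\|\le\frac2{\mu P}\|\nabla\phi_a(\hat x)-\nabla f_i(x^*)\| .$$

The vectors $\hat x-u$ and $\hat x^a-u$ have the same law. Using $L_l\le\mu P/2$, we obtain

$$L_l\,\mathbb E\|\hat x^a-\hat x\|^2\le\frac{32L_l}{\mu^2P^2}\big(\sigma_i^2+2L_l\,\mathbb E\beta_a(\hat x)\big)\le\frac{16\sigma_i^2}{\mu P}+16\,\mathbb E\beta_a(\hat x).$$

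Finally, $\hat x^a$ is independent of $\phi_a$ and distributed as $\hat x$. Therefore

$$\mathbb Ef(\hat x)-f(x^*)=\frac1P\sum_a\mathbb E\beta_a(\hat x^a)\le\frac{34\sigma_g^2}{\mu P}.\qquad∎$$

### C. Proof of Lemma IV.2

Condition on $F$ and rescale so that $\mu_g=M=1$. Then $\|\hat x\|\le1$ and $F(0)-F(\hat x)\le1/2$. Write $F_y=F+\frac\theta2\|\cdot-y\|^2$.

*The ideal trajectory.* Replace the result of the inner loop by the exact minimizer of $F_{y^k}$, and keep the same grid shifts. This is Nesterov's method for the envelope $y\mapsto\min F_y$, which is $\theta$-smooth and $\frac12$-strongly convex. Rounding acts as a gradient error of norm at most $\theta\zeta\sqrt d$.

For an $L$-smooth, $\mu$-strongly convex function with initial gap $\Delta_0$ and gradient errors at most $\eta$, Proposition 4 of [23] bounds the gap after $k$ steps by

$$\Big((1-\sqrt{\mu/L})^{k/2}\sqrt{2\Delta_0}+k\eta\sqrt{2/\mu}\Big)^2 .$$

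Consequently $\|x^k-\hat x\|\le2e^{-\omega k/2}+4k\theta\zeta\sqrt d$. Suitable $N_{\rm out}=O(\Lambda/\omega)$ and $\zeta=e^{-O(\Lambda)}$ give the required accuracy and keep $\|y^k\|=O(1)$. This trajectory does not depend on which samples were forwarded.

*The inner loop at a fixed $y$.* The SVRG components are $\frac{L_g}{L_i}\mathbf f(\cdot,\xi_{ij})+\frac\theta2\|\cdot-y\|^2$. They are convex and $2L_g$-smooth, and their mean $F_y$ is $\theta$-strongly convex. Let $\Delta=F_y-\min F_y$. By Theorem 1 of [22], an epoch of length $s$ with step $1/(20L_g)$, returning a uniformly random inner iterate, at least halves $\mathbb E\Delta$.

Let the anchor gradient have error at most $\theta\delta$, and round the output with error at most $\delta$. Each SVRG step is nonexpansive, so the output moves by at most $7\delta$. Since $\Delta(u+v)\le\frac32\Delta(u)+3L_g\|v\|^2$, after $J$ epochs we have

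$$\mathbb E\Delta(u)\le(3/4)^J\Delta(0)+600L_g\delta^2 .$$

For $\|y\|=O(1)$, suitable $J=O(\Lambda)$ and $\delta=e^{-O(\Lambda)}$ therefore give

$$\mathbb E\|u-\arg\min F_y\|\le\frac{\zeta}{40\sqrt d\,N_{\rm out}} .$$

Nonexpansiveness also shows that an epoch moves $u$ by at most $6\|\nabla F_y(u)\|/\theta+7\delta$. All transmitted vectors thus have norm $e^{O(\Lambda^2)}$, and Lemma II.2 applies.

*Coupling.* A randomly shifted grid rounds two points $u,u'$ differently with probability at most $\sqrt d\,\|u-u'\|/\zeta$. Apply this to the inner loop run at each ideal point $y^k$. By a union bound, with probability at least $39/40$ all these runs round to the ideal $x^{k+1}$. By induction on $k$, the real and ideal trajectories then coincide. Lemma II.2 makes the total probability of a failed delivery at most $1/40$. ∎

### D. Proof of Lemma V.2

Let $\pi(V)=V^{\otimes a}\otimes\overline V^{\otimes a'}$ with $1\le a+a'\le2t$, and let $\Pi$ be its Haar expectation. We claim that

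$$\|\mathbb E\pi(V)-\Pi\|\le1/2\qquad\text{for every dense }V.\tag{5}$$

This suffices. Indeed, $\Pi\pi(V)=\pi(V)\Pi=\Pi$, so by independence $\mathbb E\pi(Z)-\Pi$ is the product of the matrices $\mathbb E\pi(V_i)-\Pi$. Its norm is at most $2^{-\ell}\le m^{-6t}$, and each monomial is an entry of some $\pi(Z)$.

To prove (5), fix unit tensors $\phi,\psi$ and put $\varphi(V)=\operatorname{Re}\langle\phi,\pi(V)\psi\rangle$. Apply a matrix $Y$ to a single tensor factor of $\psi$, using $\overline Y$ for a conjugated factor. The squared norm of the result is $\operatorname{tr}(Y\Sigma_jY^*)$, for some $\Sigma_j\succeq0$ of trace one. Let $\Sigma$ be the average of the $\Sigma_j$. Changing one factor at a time and using the Cauchy–Schwarz inequality, we get

$$|\varphi(V)-\varphi(V')|\le2t\,\big(\operatorname{tr}[(V-V')\Sigma(V-V')^*]\big)^{1/2}.\tag{6}$$

Let $j_0$ be the largest integer with $2^{j_0}\le m'/2$. For $0\le j\le j_0$, let $H_j$ be spanned by the top $2^j-1$ eigenvectors of $\Sigma$. Put $H_{j_0+1}=\mathbb C^{m'}$. For $j\le j_0$ we then have $\Sigma\preceq2^{-j}I$ on $H_j^\perp$ and $\dim H_{j+1}\le2^{j+2}$.

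Let $\varphi_j$ be the Haar conditional expectation of $\varphi$ given $V|_{H_j}$. Given this restriction, a Haar matrix is uniform on an isometric copy of $\mathbb U(m'')$ with $m''\ge m/4$. By (6), $\varphi$ is $2t\,2^{-j/2}$-Lipschitz on this copy. Jensen's inequality and (2) give

$$\mathbb E_{\rm Haar}\,e^{\alpha(\varphi_{j+1}-\varphi_j)}\le\mathbb E_{\rm Haar}\,e^{\alpha(\varphi-\varphi_j)}\le\exp\big(48\alpha^2t^22^{-j}/m\big).$$

The difference $\varphi_{j+1}-\varphi_j$ depends only on $V|_{H_{j+1}}$. For dense $V$, the variational formula for relative entropy therefore yields

$$\mathbb E[\varphi_{j+1}-\varphi_j]\le\inf_{\alpha>0}\Big(\frac{\gamma m2^{j+2}}\alpha+\frac{48\alpha t^22^{-j}}m\Big)\le28t\sqrt\gamma .$$

There are at most $\log_2m$ such differences, and they sum to $\varphi-\mathbb E_{\rm Haar}\varphi$. The choice of $\gamma$ now gives (5). ∎

### E. Proof of Lemma V.4

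Write $\hat K=K+J_{\rm out}ZJ_{\rm in}^*$, where $Z\in\mathbb U(m')$ is the product of the team's matrices $V_i$. Here $J_{\rm in}$ and $J_{\rm out}$ are isometries onto the team's unpublished input and output subspaces. They satisfy

$$KJ_{\rm in}=0,\qquad K^*J_{\rm out}=0,\qquad J_{\rm in}^*J_{\rm out}=0 .$$

Put $G=qRJ_{\rm out}$ and $S=J_{\rm in}^*G$. Iterating the resolvent identity gives

$$\hat R-R=Y+q\hat RJ_{\rm out}Z(SZ)^tJ_{\rm in}^*R,\qquad Y=\sum_{j=0}^{t-1}GZ(SZ)^jJ_{\rm in}^*R.\tag{7}$$

*Deterministic bounds.* We have $J_{\rm in}J_{\rm in}^*\preceq I-q^2K^*K$ and $J_{\rm out}J_{\rm out}^*\preceq I-q^2KK^*$. By (4), the vector $v=J_{\rm in}^*Re$ and the matrix $G$ satisfy

$$\|v\|^2\le2\Gamma(R),\qquad\|G\|_F^2\le4m\Gamma(R).\tag{8}$$

If $u=RJ_{\rm out}x$, then $u=J_{\rm out}x+qKu$ is an orthogonal sum. Hence

$$\|J_{\rm in}^*u\|^2\le\|u\|^2-q^2\|Ku\|^2=\|x\|^2,$$

so $\|S\|\le1$. Since $R=I+qKR$, we also have $\operatorname{rank}S\le\operatorname{rank}K\le10^{-4}m$.

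*The case of Haar $Z$.* Let $\beta=\|P_1ZP_2\|$, where $P_1$ and $P_2$ project onto the ranges of $S^*$ and $S$. For $j\ge1$, both $(SZ)^j$ and $(ZS)^j$ have norm at most $\beta^{j-1}$.

Take $1/4$-nets of the unit spheres of these two ranges, each of size at most $9^{2\operatorname{rank}S}$. Then $\beta$ is at most twice the maximum of $\operatorname{Re}\langle x,Zx'\rangle$ over the nets. By (2), each such term exceeds $1/4$ with probability at most $e^{-m/384}$. Thus $\mathbb P(\beta>1/2)\le e^{-m/600}$, and

$$\mathbb E\|(SZ)^t\|_F^2\le m\big(4^{1-t}+e^{-m/600}\big)\le5m^{-19}.\tag{9}$$

Phase invariance gives $\mathbb EY=0$. For a fixed vector $u$, consider the centered function

$$\varphi(Z)=\sum_{j<t}\langle u,Z(SZ)^jv\rangle .$$

Its derivative in a direction $\dot Z$ is $\sum_{i+j<t}\langle u,(ZS)^i\dot Z(SZ)^jv\rangle$. In absolute value this is at most $9\|u\|\|v\|\|\dot Z\|_F$ when $\beta\le1/2$, and at most $t^2\|u\|\|v\|\|\dot Z\|_F$ always. The variance bound in (2), applied to the real and imaginary parts, gives $\mathbb E|\varphi|^2\le2000\|u\|^2\|v\|^2/m$. Summing over the rows of $G$ and using (8), we obtain

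$$\mathbb E\|Ye\|^2\le16000\,\Gamma(R)^2.\tag{10}$$

*The actual law of $Z$.* The entries of $Y$ and the quantities $\|Ye\|^2$ and $\|(SZ)^t\|_F^2$ are polynomials of degree at most $2t$ in $Z$ and $\overline Z$. Because $\|S\|\le1$ and $\|G\|,\|R\|\le m$, the absolute values of the coefficients of each polynomial sum to at most $m^{5t}$. By Lemmas V.2 and V.3, their expectations are within $m^{-t}$ of the Haar values.

The remainder in (7) has norm at most $m^2\|(SZ)^t\|_F$. By (9), its second moment is at most $6m^{-15}$. Together with $\|\mathbb EY\|\le2m^{1-t}$ and (10), this proves both claims. ∎

### F. Proofs of Theorem III.2 and Theorem III.1(b)

Let $m$ be the largest integer with $4m\ell\le d$. Then $\ell=\Theta(\ln^2d)$ and $m\ge d/(8\ell)$.

*The network.* Call a round *active* if its graph has edges. Two disjoint sets of nodes are *$D$-separated* if no time-respecting path from one to the other fits in fewer than $D$ consecutive active rounds. Any two disjoint sets are $1$-separated. We construct $D$-separated sets $V_A,V_B$ of $\ell$ nodes each, with $D\ge h/(16\ell)$.

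On a static graph with $h\ge4\ell$, take the $\ell$ nodes nearest to each end of a diameter. Then $D\ge h/2$. If $h<4\ell$, the value $D=1$ suffices.

In the time-varying case, only the rounds $\tau,2\tau,\dots$ are active, and the other rounds have $\mathbf W^k=I$. If $\lambda>1/4$, use the complete graph with uniform weights and $D=1$.

For $\lambda\le1/4$ we adapt the rotating star of [4]. Outside $V_A\cup V_B$, choose $D=\lfloor1/(4\lambda)\rfloor$ disjoint hubs of $\lceil\lambda n\rceil$ nodes each. The hubs are used cyclically, and an active graph consists of all edges that touch the current hub. The nonzero eigenvalues of its Laplacian $\mathcal L$ are $\lceil\lambda n\rceil$ and $n$. So the matrices $I-\mathcal L/n$ satisfy Assumption II.1. During $D$ consecutive active rounds no hub is used twice. Information that leaves $V_A$ or $V_B$ in this period therefore reaches only hubs.

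*The objective.* Identify $4m\ell$ real coordinates with $2\ell$ blocks in $\mathbb C^m$, indexed modulo $2\ell$. Any remaining coordinates enter only the regularizer, and we ignore them. Define the unitary map $(\mathcal Ux)_i=U_ix_{i-1}$. Let $e$ be the first basis vector of block $0$, and put $\rho=1-1/Q$. Set

$$f(x)=\frac\rho2\|(I-\mathcal U)(x+Qe)-e\|^2+\frac{\|x\|^2}{2Q^2}=\frac12\|(I-\rho\,\mathcal U)(x+Qe)-e\|^2+\frac\rho2 .$$

The second equality follows by expanding both sides. It shows that $f$ is $4$-smooth and that $x^*+Qe=(I-\rho\,\mathcal U)^{-1}e$. Blocks $0$ and $\ell$ of this vector form the vector $z$ of Section V, with $q=\rho^\ell$. We have $Q/\ell\le p\le2Q/\ell$, so $4/c\le p\le cm$ when $C_0$ is large.

Block $i$ of the first residual consists of $2m$ real affine functions of $x$. They depend only on $U_i$, and their gradients have squared norm $2$. Multiply them by $\sqrt{2mn\rho}$ and write them as $\langle a,x\rangle-y$. Player $i$ samples uniformly from these pairs $(a,y)$.

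Place the two teams on $V_A$ and $V_B$, and give every other node the sample $(0,0)$. This is a ridge regression problem with objective $f$ and $\mu=Q^{-2}$. It has $L_g\le8m\ell+\mu$, so $\kappa_g\le3dQ^2$. The smoothness constants of the expectations $f_i$ have average $O(\ell)$.

Finally, round the data toward zero to $O(\ln(nd))$ bits, so that $x^*$ moves by at most $1/(4Q)$ and $f$ stays $5$-smooth. An $\varepsilon$-solution is within $1/(2Q)$ of the new minimizer. It therefore determines $z$ to within $1/Q\le1/p$.

*The simulation.* Suppose that a protocol with $T$ active rounds solves all these problems. Fix its randomness, including that used for sampling, so that it succeeds with probability at least $9/10$ over the $U_i$.

Split the active rounds into blocks of length $D$. Within a block, the messages of one team do not depend on the messages of the other team in that block. Team A can therefore write its messages for the block in chronological order, and then team B can do the same. All other nodes have public data and can be simulated from the board. The output of one of them defines $\hat z$.

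This is a play of the game with $r\le2T/D+2$ and $\mathcal B\le2\ell wdT$. By Theorem V.1,

$$2T/D+2>cp\qquad\text{or}\qquad2\ell wdT>cm^2/\ln^4m .$$

The first inequality gives $T=\Omega(hQ/\ln^4d)$, and the second gives $T=\Omega(d/(w\ln^{10}d))$. Since $N_{\rm comm}\ge\tau T$, Theorem III.2 follows.

*Choice of parameters.* Given $\kappa$, put $Q=(\kappa/(6C_0h))^{1/3}$.

If $Q\ge C_0\ln^2\kappa$, take $d=\lceil C_0hQ\rceil$. Then $3dQ^2\le\kappa$, so $d\le\kappa$ and Theorem III.2 applies. It gives Theorem III.1(b), since $M$ and $1/\varepsilon$ are polynomial in $nd$.

Otherwise $h^{2/3}\kappa^{1/3}=O(h\ln^2\kappa)$, and it suffices to prove $N_{\rm comm}=\Omega(\tau h)$. Use the networks above with single nodes as $V_A$ and $V_B$, so that $D\ge h/16$. Take $d=h$, $\mu=1$ and $\varepsilon=1/8$. Give $V_A$ the sample $\sqrt n\,(e_1,\pm1)$, and give all other nodes $(0,0)$. Then $\kappa_g=2$, and the two signs have disjoint sets of $\varepsilon$-solutions. The node $V_B$ cannot learn the sign in fewer than $D$ active rounds.

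*Logistic regression.* Replace $(a,y)$ by the feature vector $2a$ and a random label $\pm1$ with mean $\varsigma y$. With $u=\langle a,x\rangle$, the expected logistic loss is $\ln(2\cosh u)-\varsigma yu$. The smoothness bounds are unchanged.

Since $|\tanh u-u|\le|u|^3/3$, the gradient of the new objective at $\varsigma x^*$ has norm at most $\varsigma^3(nd)^{O(1)}$. Let $\varsigma$ be a sufficiently small inverse polynomial in $nd$. By strong convexity, the new minimizer is then within $\varsigma/(4Q)$ of $\varsigma x^*$. The same arguments apply with accuracy $\varsigma^2\varepsilon$. ∎
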